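# Online Allocation from a Corrupted Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Faw, Singla, and Wang showed that one sample per request suffices for $(1\pm\epsilon)$-competitive online resource allocation and generalized load balancing on $m$ resources, once the budgets or the optimal makespan are $\Omega(\epsilon^{-2}\log(m/\epsilon))$. We ask whether this guarantee can be extended to an adversary who inspects the samples and replaces $r$ of them.

It cannot, even for $r=1$. For every $r\ge1$, the necessary and sufficient budget for both problems becomes $\Theta(r\epsilon^{-3}\log m)$, provided that $\epsilon$ is small and $m$ is at least a fixed polynomial in $r/\epsilon$. The lower bound holds against all online algorithms. It uses requests with exponentially many options, which the model allows.

When only a $p$-fraction of the requests is sampled, the threshold is $\Theta(rp^{-1}\epsilon^{-3}\log m)$, provided that $m\ge\mathrm{poly}(r/(p\epsilon))$ and either $r=1$ or $r\ge6\ln(1/\epsilon)$. Under the same conditions, load balancing with deterministic requests and $p\le1/100$ has threshold $\Theta(rp^{-1}\epsilon^{-2}\log m/\max\{p,\epsilon\})$.

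## 1 Introduction

In online allocation, $n$ requests arrive one at a time and compete for $m$ resources. Each request offers a set of options, and each option uses at most one unit of every resource. An option must be chosen before the next request appears. In *resource allocation*, options have values, resources have budgets, and we maximize the total value. In *generalized load balancing*, every request must be served, and we minimize the largest load.

Worst-case inputs rule out ratios close to one. A recent line of work therefore gives the algorithm some data in advance, in one of two forms.

**(i) Single-sample prophet model (SSPI).** Requests come from unknown independent distributions, and the algorithm sees one sample from each. Ghuge, Singla, and Wang [GSW25] obtained a $(1-\epsilon)$-approximation for resource allocation with budgets $\mathrm{poly}(\epsilon^{-1}\log(nm))$.

**(ii) $p$-Sample model.** Requests are fixed by an adversary, and the algorithm sees a random $p$-fraction of them [KNR22, AFGS22]. Gupta and Molinaro [GM26] obtained a $(1+\epsilon)$-approximation for load balancing when the optimum is $p^{-1}\mathrm{poly}(\epsilon^{-1}\log(nmK))$. Here $K$ is the number of options per request.

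Faw, Singla, and Wang [FSW26] combined these into the *$p$-Preview* model. They proved that budgets $O(p^{-1}\epsilon^{-2}\log(m/\epsilon))$ suffice, whatever $n$ and $K$ are. Their lower bounds show that this expression can hardly be reduced.

What might still be improved is the hypothesis that every sample is genuine. Hebbar, Kumar, Levin, Naor, and Panigrahi [HKLNP26] study a version of the sample model in which an adversary corrupts some of the samples. Since one sample represents $1/p$ requests, $r$ forged samples misreport any load by at most $r/p$. One might therefore expect that adding $O(r/(p\epsilon))$ to the budgets is enough. For load balancing in SSPI this is true when the forgeries do not depend on the other samples (Remark 2.4). This leads to our question:

> *Does the guarantee of [FSW26] survive, with an additive increase in the budgets, when an adversary who has seen the samples replaces a few of them?*

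### 1.1 Main Results

The answer is no, and we determine the correct budget. The *threshold* is the least lower bound on the budgets, or on the optimal makespan, under which a $(1\pm\epsilon)$-competitive algorithm exists (Definition 2.2). Both theorems assume

$$
\epsilon\le10^{-3}\qquad\text{and}\qquad m\ge r^2p^{-2}\epsilon^{-28}. \tag{1}
$$

We have not optimized these constants.

**Theorem 1.1 (SSPI).** *Assume (1) with $p=1$. For every number $r\ge1$ of corrupted samples, the threshold in the SSPI model is*

$$
\Theta\big(r\,\epsilon^{-3}\log m\big)
$$

*for both resource allocation and generalized load balancing.*

The first forged sample thus multiplies the required budget by $1/\epsilon$. Further forgeries multiply it by their number.

**Theorem 1.2 (Partial samples).** *Assume (1), and let $r=1$ or $r\ge6\ln(1/\epsilon)$.*

1. *In the $p$-Preview model, the threshold for both problems is $\Theta(r\,p^{-1}\epsilon^{-3}\log m)$.*
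2. *In the $p$-Sample model with $p\le1/100$, the threshold for generalized load balancing is*
$$
\Theta\left(\frac{r\log m}{p\,\epsilon^2\max\{p,\epsilon\}}\right).
$$
*The lower bound also holds for resource allocation, where it is tight if $p\le\epsilon$.*

The bounds of [FSW26] are the same for stochastic and deterministic requests. Theorem 1.2 separates the two cases for load balancing when $p\gg\epsilon$. For $p<1$ and $1<r<6\ln(1/\epsilon)$, the lower bound for $r=1$ still applies and leaves a gap of $O(\log(1/\epsilon))$.

**Implications for constant accuracy.** Fix $\epsilon=10^{-3}$ in SSPI. Our instances have budget $B=\Theta(r\log m)$ and $3B$ requests. Forging a $\Theta(1/\log m)$ fraction of the samples therefore causes a constant loss, even for budgets as large as $\Omega(\sqrt m)$.

These instances satisfy $B=\Omega(\log K/\log m)$. So a budget requirement that is logarithmic in $m$ and free of $K$, as in [FSW26], is incompatible with tolerating any constant fraction of forgeries. Our lower bounds say nothing about requests with few options.

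### 1.2 Our Techniques

We describe the case $p=r=1$.

**Forcing the algorithm to rely on individual samples.** The instance has $d=\Theta(\epsilon^{-2}\log m)$ *slots*. Each slot has $L=\Theta(1/\epsilon)$ inflexible *data* requests, described by long sign vectors. Flexible *early* requests must cancel the average of these vectors in each slot.

Ignoring one slot costs little. Ignoring most slots, however, overloads some resource by a factor $1+\Omega(\sqrt{\log m/d})$. A fingerprinting identity then shows that the early decisions have correlation $\Omega(1/L)$ with a typical data sample. This correlation is of order $\epsilon$, although that sample is only a $\Theta(\epsilon^3/\log m)$ fraction of the input.

**A constraint that no sample reveals.** The early decisions leave a pattern on a second family of resources, and *late* requests must cancel it. Each late request is subject to many random constraints, each forbidding correlation with one direction. For every possible outcome of the late samples, we plant constraints that occur in none of those samples but in almost all fresh late requests.

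The adversary reads the late samples and forges one data sample aligned with one of these unseen constraints. Over our random instance, the corrupted samples have exactly the same distribution as clean ones. The algorithm therefore relies on the forgery as much as on any other sample, and the late requests cannot undo the result.

**Matching algorithms.** We split the samples into about $r/\epsilon$ parts, run [FSW26] on each, and follow a random copy at every step. For load balancing in the $p$-Sample model, $O(r/p)$ parts are enough. The reason is that sampled requests return online, and every copy's behavior on them can be checked in advance. If a copy misbehaves, it can finish its share of the allocation on these requests.

### 1.3 Further Related Work

**Robust online algorithms.** The closest model is that of [HKLNP26]. Their approach runs a random-order algorithm on the shuffled corrupted sample and analyzes its clean prefix. We know of no earlier bounds for corrupted samples that determine the budget needed for $(1\pm\epsilon)$-allocation. The Byzantine secretary literature [BGSZ20, AGMS22, GSW25] concerns outliers among the online arrivals, whereas our online requests are all genuine.

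**Adaptive and oblivious contamination.** Blanc, Lange, Malik, and Tan [BLMT22] asked how much an adversary gains by seeing the sample. Canonne et al. [CHLLN23] proved a polynomial separation for Gaussian mean testing. Blanc and Valiant [BV25] showed that subsampling removes the advantage, at a cost polynomial in the sample size and the description length of a sample. Theorem 1.1 and Remark 2.4 give a separation that needs only one corruption.

**Sources of the tools.**

- Lemma 3.3 is the fingerprinting lemma [Tar08, BUV14, BSU17], with its score randomly rounded so that it reveals nothing about the mean. Attias et al. [ADHLR24] use fingerprinting to prove memorization in convex optimization.
- Constraints missed by every sample underlie the failures of uniform convergence in [SSSS09, Fel16].
- Lemma 3.2 combines the hypercube instances of [AWY14, DJSW19] with the fourth-moment method [Ber97].
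- Splitting data and aggregating the results is a standard defense [NRS07, LF21].

## 2 Model and Preliminaries

A request is a finite set of options, each with a load vector in $[0,1]^m$. In resource allocation, options also have nonnegative values, a null option is always available, and resource $j$ has a hard budget $B_j$. We write $\mathsf{Opt}$ for the expected fractional hindsight optimum. In our hard instances, the integral and fractional optima coincide.

**Definition 2.1 (Corrupted preview).** An instance consists of distributions $\mathcal D_1,\dots,\mathcal D_n$.

1. A uniformly random set $\mathcal S\subseteq[n]$ of size $pn$ is drawn, with an independent sample from $\mathcal D_t$ for each $t\in\mathcal S$.
2. An adversary sees the instance, $\mathcal S$, and the samples. It replaces at most $r$ samples by arbitrary requests.
3. The algorithm receives the resulting *preview*, with its indices. It knows $n,p,r,\epsilon$.
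4. Fresh independent requests from $\mathcal D_1,\dots,\mathcal D_n$ arrive in this order.

For $r=0$ this is the $p$-Preview model. SSPI is the case $p=1$, and $p$-Sample is the case where all $\mathcal D_t$ are point masses. We treat $pn$ as an integer. The lower bound is unchanged if it is rounded down.

**Definition 2.2 (Threshold).** A resource allocation algorithm is *$\epsilon$-accurate* if its expected value is at least $(1-\epsilon)\mathsf{Opt}$. A load balancing algorithm is *$\epsilon$-accurate* if its makespan is at most $(1+\epsilon)\mathsf{Opt}$ with probability at least $1-\epsilon$. The *threshold* is the infimum of those $\beta$ for which some algorithm is $\epsilon$-accurate against every adversary whenever $\min_jB_j\ge\beta$, respectively $\mathsf{Opt}\ge\beta$.

Only our upper bounds use the following result.

**Theorem 2.3 ([FSW26, Corollary 4.4 and Theorem 5.5]).** *There is a constant $C$ such that the following hold in the uncorrupted $p$-Preview model, for all sufficiently small $\epsilon$ and all $\delta\in(0,\epsilon)$.*

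1. *If every $B_j\ge Cp^{-1}\epsilon^{-2}\log(m/\epsilon)$, some resource allocation algorithm has expected value at least $(1-O(\epsilon))\mathsf{Opt}$.*
2. *If $\mathsf{Opt}\ge Cp^{-1}\epsilon^{-2}\log(m/\delta)$, some load balancing algorithm has makespan at most $(1+O(\epsilon))\mathsf{Opt}$ with probability at least $1-\delta$. Once its preview and coins are fixed, its decision at time $t$ depends only on $t$ and the current request.*

**Remark 2.4 (Oblivious corruption).** In SSPI, suppose that the $r$ indices and their forgeries are chosen without seeing the samples. The preview is then a clean preview of an instance in which $r$ distributions have been replaced. The optimal makespan of that instance is within $r$ of $\mathsf{Opt}$.

The algorithm of Theorem 2.3(2) treats the other requests identically in the two instances. Its makespan is therefore at most $(1+O(\epsilon))(\mathsf{Opt}+r)+r$ with probability $1-\delta$. Hence $\mathsf{Opt}=\Omega(\epsilon^{-2}\log(m/\delta)+r/\epsilon)$ suffices.

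We use Bernstein's inequality in its maximal form. Let $S_\tau$ be the partial sums of independent centered variables, each at most $b$ in absolute value, with total variance at most $v$. Then

$$
\Pr\big[\max_\tau|S_\tau|\ge\lambda\big]\le2\exp\big(-\lambda^2/(2v+b\lambda)\big). \tag{2}
$$

## 3 Lower Bounds via Unseen Constraints

All our lower bounds follow from one theorem. Take $\kappa=\epsilon$ for SSPI and $p$-Preview, and $\kappa=\max\{p,\epsilon\}$ for $p$-Sample.

**Theorem 3.1.** *Assume (1), and let $\epsilon\le\kappa\le1/100$. Suppose that $r=1$, or $p=1$, or $r\ge6\ln(1/\epsilon)$. There is an integer*

$$
B=\Theta\left(\frac{r\log m}{p\,\epsilon^2\kappa}\right)
$$

*for which the following hold in the $p$-Preview model with $r$ corruptions and $n=3B$.*

1. *For every randomized load balancing algorithm, there are an instance and an adversary for which the expected makespan is at least $(1+8\epsilon)B$. In every realization, the optimum is $B$ and every assignment has makespan at most $2B$.*
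2. *For every randomized resource allocation algorithm, there are an instance with all budgets equal to $B$ and an adversary for which the expected value is at most $(1-2\epsilon)\mathsf{Opt}$.*

*If $p\le\kappa$, these are $p$-Sample instances.*

An $\epsilon$-accurate algorithm would have expected makespan at most $(1+2\epsilon)B$ in part 1. Both parts therefore show that the threshold is at least $B$.

### 3.1 Two Ingredients

**Lemma 3.2 (Sign patterns).** *Let $k\ge4$ be a power of two, and let $d=zk$ for an integer $z\ge1$. There is a set $\mathcal F\subseteq\{\pm1\}^d$ with $|\mathcal F|\le k^42^z$ such that every $e\in\mathbb R^d$ satisfies*

$$
\max_{\sigma\in\mathcal F}\langle\sigma,e\rangle\ge\frac{\|e\|_1}{\sqrt{3k}}.
$$

*Proof.* Evaluate a uniformly random polynomial of degree at most three at all points of $\mathbb F_k$. Apply a balanced map $\mathbb F_k\to\{\pm1\}$ to each value. This gives a four-wise independent sign vector $b$ with support size at most $k^4$.

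For $v\in\mathbb R^k$ we have $\mathbb E\langle b,v\rangle^2=\|v\|_2^2$ and $\mathbb E\langle b,v\rangle^4\le3\|v\|_2^4$. Hölder's inequality gives

$$
\mathbb E|\langle b,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3k}.
$$

Let $\mathcal F$ contain all concatenations $(\pm b,\dots,\pm b)$ of $z$ blocks, with $b$ in the support and arbitrary signs. Split $e$ into blocks $e^1,\dots,e^z$. The maximum equals $\max_b\sum_c|\langle b,e^c\rangle|$, which is at least the expectation of this sum over $b$. ∎

For $\mu\in[-1,1]$, a *marked bit* with bias $\mu$ is a random pair $(x,u)\in\{\pm1\}^2$ such that

$$
\mathbb E[x]=\mu,\qquad\mathbb E[u\mid x]=(x-\mu)/2.
$$

The *marker* $u$, taken alone, is a uniform sign for every $\mu$. A *marked row* with a given bias vector is a pair of vectors whose coordinates are independent marked bits with those biases.

**Lemma 3.3 (Fingerprinting).** *Let $\mu$ be uniform on $[-1,1]$. Given $\mu$, let $(x_1,u_1),\dots,(x_s,u_s)$ be independent marked bits with bias $\mu$, where $s\ge0$. Every $f:\{\pm1\}^s\to\mathbb R$ satisfies*

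$$
\sum_{j=1}^s\mathbb E[f(x)u_j]=\mathbb E[\mu f(x)].
$$

*Proof.* Let $g(\mu)=\mathbb E[f(x)\mid\mu]$. Differentiating $\prod_j(1+x_j\mu)/2$ gives

$$
(1-\mu^2)g'(\mu)=\sum_j\mathbb E[f(x)(x_j-\mu)\mid\mu]=2\sum_j\mathbb E[f(x)u_j\mid\mu].
$$

Integration by parts gives $\mathbb E[(1-\mu^2)g'(\mu)]=2\,\mathbb E[\mu g(\mu)]$. ∎

### 3.2 The Hard Instance

**Parameters.** Let $k$ be the largest power of two not exceeding $(420\epsilon)^{-2}$. By (1), $k\ge4$. Set

$$
z=\left\lfloor\tfrac14\log_2m\right\rfloor,\quad d=zk,\quad L=\left\lfloor\frac1{100\kappa}\right\rfloor,\quad\Lambda=dL,\quad M=\lceil p/\kappa\rceil.
$$

Choose a group size $h$ and the number $B$ from any applicable row of this table.

| Case | $h$ | $B$ |
|---|---|---|
| $r=1$ | $1$ | $\Lambda\max\{1,\lfloor1/(3p)\rfloor\}$ |
| $p=1$ | $r$ | $h\Lambda$ |
| $r\ge6\ln(1/\epsilon)$ | $\lfloor r/(2p)\rfloor$ | $h\Lambda$ |

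In each case $hd$ divides $B$, and $r\Lambda/(6p)\le B\le r\Lambda/p$. So $B$ has the order stated in Theorem 3.1. Finally, let $D=\lceil B\epsilon^{-3}\rceil$.

**Resources.** Take $\mathcal F$ from Lemma 3.2. There is a *main resource* $(i,\sigma)$ for each $i\in[D]$ and $\sigma\in\mathcal F$. There are two *pattern resources* $(\ell,i,+)$ and $(\ell,i,-)$ for each slot $\ell\in[d]$ and each $i\in[D]$.

We have $k\le\epsilon^{-2}$ and $D\le2rzp^{-1}\epsilon^{-6}$. By (1), the number of resources is at most

$$
D(k^42^z+2d)\le6z2^z\cdot rp^{-1}\epsilon^{-14}\le6z\,m^{3/4}\le m.
$$

The last step uses $6z\le2^z\le m^{1/4}$. We add unused resources to reach $m$.

**Random choices.** Draw $\mu\in[-1,1]^{d\times D}$ uniformly, and write $\mu_\ell$ for its $\ell$-th row. Given $\mu$, make the following choices independently.

- Each slot $\ell$ has $B/(hd)$ *groups*. For each group $j$ of slot $\ell$, draw a row $x^j\in\{\pm1\}^D$ with independent coordinates and mean $\mu_\ell$.
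- For every $T\in\{0,1,\dots,M\}^B$ and every slot $\ell$, draw a marked row $(x^{T,\ell},u^{T,\ell})$ with bias vector $\mu_\ell$.

These choices fix the instance before any sample is drawn.

**Requests.** There are three kinds of requests, arriving in the order below. Loads that are not specified are zero.

1. **Early requests.** There are $B$ identical requests, with one option for each $y\in\{\pm1\}^{d\times D}$. Option $y$ puts load $\frac12\big(1-\frac1d\sum_\ell\sigma_\ell y_{\ell i}\big)$ on $(i,\sigma)$ and load $\frac12(1\pm y_{\ell i})$ on $(\ell,i,\pm)$.

2. **Data requests.** Each group $j$ of slot $\ell$ contributes $h$ identical requests, making $B$ in total. Their only option puts load $\frac12(1+\sigma_\ell x^j_i)$ on $(i,\sigma)$.

3. **Late requests.** There are $B$ of these. The $t$-th has a uniformly random label $c\in[M]$, recorded in its description. Its options are the matrices $w\in\{\pm1\}^{d\times D}\cup\{0\}$ satisfying
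$$
\langle w_\ell,u^{T,\ell}\rangle\le\epsilon D\qquad\text{for all }\ell\text{ and all }T\text{ with }T_t\ne c. \tag{3}
$$
Option $w$ puts load $\frac12(1\mp w_{\ell i})$ on $(\ell,i,\pm)$. The option $w=0$ is always available.

Once the instance is fixed, only the labels are random. If $p\le\kappa$, then $M=1$ and we have a $p$-Sample instance.

**Loads.** Let $\bar y$ and $\bar w$ be the averages of the options chosen for the early and late requests. Let $\bar x_\ell$ be the average row of the data requests in slot $\ell$. The final loads are

$$
\mathrm{load}(i,\sigma)=B+\frac B{2d}\sum_\ell\sigma_\ell(\bar x_{\ell i}-\bar y_{\ell i}),\qquad
\mathrm{load}(\ell,i,\pm)=B\pm\frac B2(\bar y_{\ell i}-\bar w_{\ell i}). \tag{4}
$$

Every assignment, integral or fractional, therefore has makespan in $[B,2B]$.

Call the instance *regular* if $\langle x^j,u^{T,\ell}\rangle\le\epsilon D$ for every slot $\ell$, every group $j$ of that slot, and every $T$.

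**Claim 3.4.** *The instance is regular with probability at least $1-\epsilon$. A regular instance has an integral assignment of makespan $B$ for every realization of the labels.*

*Proof.* Each marker is uniform and independent of the rows $x^j$. By Hoeffding's inequality and a union bound, regularity fails with probability at most

$$
B(M+1)^Be^{-\epsilon^2D/2}\le\big(2(M+1)e^{-1/(2\epsilon)}\big)^B\le\epsilon.
$$

Here we used $M\le2/\epsilon$ and $\epsilon\le10^{-3}$.

For $a\in[B/d]$, let $Y^a$ be the matrix whose $\ell$-th row is the row of the $a$-th data request in slot $\ell$. In a regular instance, $Y^a$ satisfies (3) for every late request and every label. Assign each $Y^a$ to $d$ early requests and $d$ late requests. Then $\bar x=\bar y=\bar w$, and every load in (4) equals $B$. ∎

**The adversary.** Define $T^*$ by letting $T^*_t$ be the sampled label of the $t$-th late request, or $0$ if that request was not sampled.

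There are at least $\Lambda$ groups, and $\mathcal S$ meets at most $\Lambda$ of them. Indeed, either there are exactly $\Lambda$ groups, or we are in the first row of the table and $|\mathcal S|\le3pB\le\Lambda$. Let $V$ be a set of exactly $\Lambda$ groups that contains all groups met by $\mathcal S$, chosen as a fixed function of $\mathcal S$.

The adversary picks $j^*\in V$ uniformly. Let $\ell^*$ be its slot, and put $u^*=u^{T^*,\ell^*}$. In every sampled request of group $j^*$, the adversary replaces the row $x^{j^*}$ by $x^{T^*,\ell^*}$.

In the first two rows of the table, this changes at most $r$ samples. In the third row it may occasionally change more, which we correct at the end of the next subsection.

### 3.3 Proof of Theorem 3.1

Fix a load balancing algorithm. Expectations are over the instance, the preview, the adversary, the online labels, and the algorithm's coins. Define

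$$
\xi=\frac{\mathbb E[\text{makespan}]}B-1,\qquad
\rho=\frac1{dD}\sum_{\ell,i}\mathbb E[\mu_{\ell i}\,\bar y_{\ell i}].
$$

The main step is the following identity, proved in Section 3.4.

**Lemma 3.5.** $\ \mathbb E\langle\bar y_{\ell^*},u^*\rangle=\rho D/L$.

We show that $\xi>10\epsilon$. Suppose instead that $\xi\le10\epsilon$.

**The main resources force $\rho$ to be large.** Apply Lemma 3.2 to each column of $\bar x-\bar y$, use (4), and average over the columns. This gives

$$
\frac1{dD}\sum_{\ell,i}\mathbb E|\bar x_{\ell i}-\bar y_{\ell i}|\le2\sqrt{3k}\,\xi\le\frac{20\sqrt3}{420}<\frac1{12}.
$$

We have $\mathbb E[\mu_{\ell i}\bar x_{\ell i}]=\mathbb E[\mu_{\ell i}^2]=1/3$ and $|\mu_{\ell i}|\le1$. Hence $\rho\ge1/3-1/12=1/4$. By Lemma 3.5,

$$
\mathbb E\langle\bar y_{\ell^*},u^*\rangle\ge\frac D{4L}\ge25\kappa D. \tag{5}
$$

**The late requests cannot compensate.** The $t$-th online late request must satisfy $\langle w_{\ell^*},u^*\rangle\le\epsilon D$ unless its fresh label equals $T^*_t$. That event has probability at most $p/M\le\kappa$. Therefore

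$$
\mathbb E\langle\bar w_{\ell^*},u^*\rangle\le(\epsilon+\kappa)D\le2\kappa D. \tag{6}
$$

Average (4) over the $D$ pattern resources $(\ell^*,i,u^*_i)$. By (5) and (6),

$$
\xi\ge\frac{\mathbb E\langle\bar y_{\ell^*}-\bar w_{\ell^*},u^*\rangle}{2D}\ge\frac{23}2\kappa>10\epsilon.
$$

This is a contradiction, so $\xi>10\epsilon$.

**Putting everything together.** Modify the adversary to do nothing whenever it would change more than $r$ samples. This matters only in the third row of the table. There $V$ contains all groups, so $j^*$ is independent of $\mathcal S$. The number of sampled members of $j^*$ is then hypergeometric with mean at most $r/2$. By the Chernoff bound, it exceeds $r$ with probability at most $e^{-r/6}\le\epsilon$.

All makespans lie in $[B,2B]$, so the modification lowers $\xi$ by at most $\epsilon$. By Claim 3.4, irregular instances contribute at most another $\epsilon$. Some regular instance therefore has expected makespan at least $(1+8\epsilon)B$. This proves part 1.

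For part 2, give every option value $1$, add null options, and set every budget to $B$. A regular instance then has optimum $3B$. Any resource allocation algorithm defines a load balancing algorithm: simulate it, and serve each rejected request with an arbitrary non-null option. The resulting makespan is at most $B$ plus the number of rejections.

By the argument for part 1, some regular instance has at least $8\epsilon B$ expected rejections. The expected value on it is at most $3B-8\epsilon B\le(1-2\epsilon)\cdot3B$. ∎

### 3.4 Hiding the Forgery: Proof of Lemma 3.5

For $j\in V$, let $\tilde x^j$ be the row of group $j$ after corruption. Thus $\tilde x^{j^*}=x^{T^*,\ell^*}$, and $\tilde x^j=x^j$ for $j\ne j^*$.

If the $t$-th late request is sampled, its sample has label $T^*_t$. Its constraints (3) therefore involve no marker indexed by $T^*$. The early requests arrive first and are the same in all instances. So $\bar y$ is a function of the algorithm's coins and

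$$
\mathcal V=\Big(\mathcal S,\ T^*,\ (u^{T,\ell})_{T\ne T^*,\,\ell\in[d]},\ (\tilde x^j)_{j\in V}\Big).
$$

The triple $(\mathcal S,T^*,j^*)$ is independent of the random choices that define the instance. Condition on this triple and on $\mu$. Then:

- The rows $\tilde x^j$, $j\in V$, are independent, and each has the product distribution of its slot.
- The pair $(\tilde x^{j^*},u^*)$ is a marked row, independent of the other rows.
- The markers with $T\ne T^*$ are independent uniform vectors, independent of all the above.

Consequently, $(\mu,\mathcal V,j^*,u^*)$ has the same joint law as in the following experiment.

1. Draw $\mathcal S$, $T^*$, and $\mu$ as before. Draw independent uniform markers for $T\ne T^*$.
2. For *every* $j\in V$, draw an independent marked row $(\tilde x^j,\tilde u^j)$ with the bias vector of its slot.
3. Draw $j^*$ uniformly from $V$, and set $u^*=\tilde u^{j^*}$.

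In this experiment, $\bar y$ is determined before $j^*$ is drawn. Write $V_\ell$ for the groups of slot $\ell$ in $V$. Then

$$
\mathbb E\langle\bar y_{\ell^*},u^*\rangle=\frac1\Lambda\sum_{\ell,i}\mathbb E\Big[\bar y_{\ell i}\sum_{j\in V_\ell}\tilde u^j_i\Big].
$$

Fix $(\ell,i)$. Condition on the coins and on all draws in steps 1 and 2, except $\mu_{\ell i}$ and the pairs $(\tilde x^j_i,\tilde u^j_i)_{j\in V_\ell}$. The remaining variables are distributed as in Lemma 3.3, and $\bar y_{\ell i}$ is a function of $(\tilde x^j_i)_{j\in V_\ell}$. The $(\ell,i)$ term therefore equals $\mathbb E[\mu_{\ell i}\bar y_{\ell i}]$. Summing gives $\rho dD/\Lambda=\rho D/L$. ∎

## 4 Matching Upper Bounds

Throughout this section, $C'$ is a sufficiently large constant, $\epsilon$ is sufficiently small, $\delta\in(0,\epsilon)$, and $r\ge1$. Assumption (1) is not needed.

**Theorem 4.1 ($p$-Preview).** *The following hold with $r$ corrupted samples.*

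1. *If every $B_j\ge C'rp^{-1}\epsilon^{-3}\log(m/\epsilon)$, some resource allocation algorithm has expected value at least $(1-O(\epsilon))\mathsf{Opt}$.*
2. *If $\mathsf{Opt}\ge C'rp^{-1}\epsilon^{-3}\log(m/\delta)$, some load balancing algorithm has makespan at most $(1+O(\epsilon))\mathsf{Opt}$ with probability at least $1-\delta$.*

**Theorem 4.2 ($p$-Sample).** *Let $p\ge\epsilon$. In the $p$-Sample model with $r$ corrupted samples, the conclusion of Theorem 4.1(2) holds whenever $\mathsf{Opt}\ge C'rp^{-2}\epsilon^{-2}\log(m/\delta)$.*

Under (1) we have $\log(m/\epsilon)=O(\log m)$. Rescale $\epsilon$ by a constant and take $\delta=\epsilon/2$. Together with Theorem 3.1, these results then give Theorems 1.1 and 1.2.

Both proofs simulate several *copies* of the algorithm in Theorem 2.3, trained on disjoint parts of the preview. Each copy processes the entire online sequence and keeps its own virtual loads. Its *clean run* is what it would do with the same coins and uncorrupted samples. All but at most $r$ copies agree with their clean runs.

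### 4.1 Averaging Copies: Proof of Theorem 4.1

Let $N=\lceil r/\epsilon\rceil$. Choose $N$ disjoint random subsets of $\mathcal S$, each of size $\lfloor pn/N\rfloor$, and train one copy on each.

We may assume $pn\ge N$. Indeed, $n\ge\mathsf{Opt}$ in load balancing, and resource allocation is trivial if $n\le\min_jB_j$. Each clean run thus sees a $p'$-Preview with $p'\ge p/(2N)$, and Theorem 2.3 applies to it.

**Resource allocation.** Give every copy the budgets $(1-\epsilon)B_j$, and have it enforce them on its own decisions. At time $t$, pick a copy uniformly and independently. Take its decision if it fits within the real budgets, and take the null option otherwise.

Condition on everything except these picks. The proposed loads are independent across time, and their total mean on resource $j$ is at most $(1-\epsilon)B_j$. This holds even though some copies are corrupted.

The proposal at time $t$ fits whenever all other proposals together use at most $B_j-1$ of each resource $j$. This event is independent of the pick at time $t$. By (2) and a union bound, it has probability at least $1-\epsilon$. Our expected value is therefore at least $1-\epsilon$ times the expected average value of the copies.

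Each clean run has expected value at least $(1-O(\epsilon))\mathsf{Opt}$, and its value never exceeds the realized optimum. Changing $r$ runs lowers the expected average by at most $(r/N)\mathsf{Opt}\le\epsilon\,\mathsf{Opt}$. This proves part 1.

**Load balancing.** Run every copy with failure probability $\epsilon\delta/4$, and let $Z=(1+O(\epsilon))\mathsf{Opt}$ be the makespan guaranteed by Theorem 2.3. By Markov's inequality, more than $r$ clean runs exceed $Z$ with probability at most $\delta/2$. Otherwise, at least $N-2r$ actual copies finish with makespan at most $Z$. Assume this is so.

At time $t$, first let all copies serve the request. Let $A_t$ be the $N-2r$ copies with the smallest current makespans, and follow a uniformly random member of $A_t$.

Every member of $A_t$ has current makespan at most $Z$. By considering the last $t$ with $i\in A_t$, we see that copy $i$ puts total load at most $Z$ on any resource over all times when $i\in A_t$. Conditional on the copies' runs, each real load is thus a sum of independent $[0,1]$ variables with mean at most

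$$
\frac{NZ}{N-2r}\le\frac Z{1-2\epsilon}.
$$

By (2) and a union bound, all real loads are at most $(1+O(\epsilon))\mathsf{Opt}$, except with probability $\delta/2$. ∎

### 4.2 Using the Returning Samples: Proof of Theorem 4.2

Let $q=p/4$ and $N=\lceil8r/q\rceil$.

**Training and validation sets.** Draw a uniform set $A'\subseteq[n]$ of size $\lfloor pn/2\rfloor$. Independently, draw $W'\subseteq[n]$ by including each index with probability $q$. Map $A'\cup W'$ into $\mathcal S$ by a uniformly random injection, and call the images $A$ and $W$.

The injection exists except with probability $e^{-\Omega(pn)}\le\delta/4$. We count the exceptional case as a failure and, for the analysis, inject into $[n]$ instead. Since $\mathcal S$ is uniform, $(A,W)$ has the law of $(A',W')$.

Train $N$ copies on disjoint random subsets of $A$ of size $\lfloor|A|/N\rfloor$, and fix their coins. Each clean run sees a $p'$-Sample with $p'=\Omega(p^2/r)$ and is independent of $W$.

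Let $a^i_t$ be the load vector that copy $i$ chooses for the true request $t$. Put $\omega_t=\mathbf 1[t\in W]/q$, and define

$$
P^i=\sum_{t=1}^n\omega_ta^i_t,\qquad\Delta^i_\tau=\sum_{t\le\tau}(1-\omega_t)a^i_t.
$$

The total load of copy $i$ is $P^i+\Delta^i_n$, and $\Delta^i_\tau$ can be computed online. The copies do not use the online history, so we can also evaluate them in advance on the previewed requests of $W$. This gives estimates $\tilde P^i$ with

$$
\|\tilde P^i-P^i\|_\infty\le r/q\le\epsilon\,\mathsf{Opt}.
$$

**Most copies are good.** Call a run *good* if its makespan meets the guarantee of Theorem 2.3 and $\max_\tau\|\Delta^i_\tau\|_\infty\le\epsilon\,\mathsf{Opt}$.

Condition on a clean run that meets the makespan guarantee. Each coordinate of its $\Delta^i$ has independent centered increments, bounded by $1/q$, with total variance at most $2\,\mathsf{Opt}/q$. By Theorem 2.3 and (2), we can make each clean run good with probability at least $1-\delta r/(4N)$. The hypothesis on $\mathsf{Opt}$ suffices for this because $\delta<\epsilon\le p$.

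By Markov's inequality, all but $2r$ actual copies are good with probability at least $1-\delta/4$. Assume this event.

Keep the $G=N-2r$ copies with the smallest $\|\tilde P^i\|_\infty$, and let $Z$ be the largest value kept. Every good copy satisfies

$$
(1-2\epsilon)\mathsf{Opt}\le\|\tilde P^i\|_\infty\le(1+O(\epsilon))\mathsf{Opt}.
$$

At least $G$ copies are good, and at least one kept copy is good. Hence $\mathsf{Opt}/2\le Z\le(1+O(\epsilon))\mathsf{Opt}$.

**The online rule.** A kept copy is *caught* at the first time $\tau$ with $\|\Delta^i_\tau\|_\infty>2\epsilon Z$. Good copies are never caught. So the number $c_t$ of copies caught before time $t$ is at most $2r\le qG$.

Set $\alpha^i_t=0$ if copy $i$ was caught before time $t$, and $\alpha^i_t=1/(G-c_t)$ otherwise. At time $t$, follow kept copy $i$ with probability

$$
\pi^i_t=\frac{\omega_t}G+\alpha^i_t(1-\omega_t).
$$

These numbers sum to one. They are nonnegative because $G-c_t\ge(1-q)G$. In particular, a caught copy is used only on requests in $W$.

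**Bounding the load.** Conditional on everything except these random choices, the expected load vector is

$$
\sum_{t,i}\pi^i_ta^i_t=\frac1G\sum_iP^i+\sum_i\sum_t\alpha^i_t\big(\Delta^i_t-\Delta^i_{t-1}\big).
$$

Every coordinate of the first term is at most $Z+r/q$.

For the second term, fix $i$. Let $\tau$ be the time at which it is caught, or $n$ if it never is. On $[1,\tau]$, the sequence $\alpha^i_t$ is nondecreasing and at most $2/G$, and $\|\Delta^i_t\|_\infty\le2\epsilon Z+1/q$. Summation by parts bounds the inner sum by $(4/G)(2\epsilon Z+1/q)$ in every coordinate.

Every expected load is therefore at most

$$
(1+8\epsilon)Z+(r+4)/q\le(1+O(\epsilon))\mathsf{Opt}.
$$

The choices are independent across time. By (2) and a union bound, all realized loads are at most $(1+O(\epsilon))\mathsf{Opt}$, except with probability $\delta/2$. The failure probabilities sum to at most $\delta$. ∎
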